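# The Price of Nonnegative Weights in Intrinsically Efficient Estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider a population mean with outcomes missing at random, a correctly specified propensity score and a linear working model for the outcome. The calibrated likelihood estimator of Tan (2010) stays within the range of the data because its weights are positive. We show that this way of securing boundedness can cost a power of the sample size when the inverse-weighted regressors have infinite variance. The lower bounds cover every estimator that is nondecreasing in the observed outcomes.

We determine the optimal exponents of convergence for a logistic propensity score in a Pareto covariate, with consecutive square-integrable powers of that covariate as regressors. Over the outcome laws for which the working model yields an augmented estimator of finite variance, the exponent is $1/2$ without monotonicity and $q/2$ with it. Here $q<1$ is the smallest node of a Gauss or Radau quadrature rule. Tan's regression estimator attains every exponent below the first value, and his likelihood estimator, calibrated on all the regressors, every exponent below the second. A gap remains when homoscedastic errors are allowed.

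For each $\epsilon>0$, we also construct a design with known weights of finite variance in which the regression estimator is intrinsically efficient, but no monotone estimator attains the rate $n^{-1/4-\epsilon}$ for all such outcome laws. The constant $1/4$ is sharp.

*Some key words:* Calibration; Gaussian quadrature; Intrinsic efficiency; Inverse weighting; Lower bound; Missing data; Sample boundedness.

## 1. INTRODUCTION

Augmented inverse probability weighting (Robins et al., 1994) applies the weights to the residuals from an outcome regression. If the residuals are small where the weights are large, the estimator can have finite variance even though simple inverse weighting does not. Intrinsic efficiency asks an estimator to match the best such augmentation without knowing its coefficients (Tan, 2006, 2010). Sample boundedness asks it to lie between the smallest and largest observed outcomes (Robins et al., 2007).

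Tan (2010) obtained both properties, together with double robustness, from positive weights that reproduce the sample means of given functions of the covariates. Nonnegative weights are also used by Hainmueller (2012), Zubizarreta (2015) and Kallus & Uehara (2019). Tan's regression estimator instead allows negative weights. Under a correct propensity score model and the usual moment conditions, his two estimators agree to first order, so positivity appears to cost nothing. Boundedness, however, is meant as a protection against highly variable weights, for which those moment conditions can fail.

Several rate results are available for such weights. Khan & Tamer (2010) showed that root-$n$ estimation can be impossible. Ma & Wang (2020) and Dorn (2025) studied trimmed and clipped estimators, and Mou et al. (2023) found local minimax rates for outcome regressions in a reproducing kernel Hilbert space. These results do not restrict the signs of the weights. It is also understood that negative weights permit extrapolation (Ben-Michael et al., 2021; Chattopadhyay & Zubizarreta, 2023), and that positivity limits the order of approximation of linear operators (Korovkin, 1960). We are not aware of a published lower bound showing that it obstructs intrinsic efficiency.

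We prove such bounds for all estimators that are monotone in the outcomes, linear or not. In a family of logistic designs we find the exact loss in the exponent, and show that Tan's calibrated likelihood estimator loses no more than it must. No other nonnegative weights computed from the covariates and response indicators can improve its exponent. The regression estimator, truncated to the sample range, improves on it by a power of $n$. A second construction shows that monotonicity and intrinsic efficiency can be incompatible even when the weights have finite variance and the errors are standard normal.

## 2. MISSING DATA PROBLEMS

### 2·1. *Setup*

We observe $n$ independent copies of $(X,R,RY)$, where $R\in\{0,1\}$ is independent of $Y$ given $X$. The target is $\mu=E(Y)$. Write
$$\pi(X)=P(R=1\mid X)>0,\qquad m(X)=E(Y\mid X),\qquad \sigma^2(X)=\operatorname{var}(Y\mid X).$$
Units with $R=1$ are called complete cases. Sample averages are denoted by $\tilde E$. We write $E(V;A)$ for $E(V1_A)$, and similarly for $\tilde E$.

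### 2·2. *Models*

The working model for $m$ is $b^{\mathrm T}g(X)$, where $g$ includes the constant 1 and $E|g(X)|^2<\infty$. A *design* consists of $g$ and the law of $(X,R)$. For fixed $b$, the augmented estimator
$$\hat\mu(b)=\tilde E\{b^{\mathrm T}g+R(Y-b^{\mathrm T}g)/\pi\}$$
is unbiased, with
$$n\operatorname{var}\{\hat\mu(b)\}=\operatorname{var}(Y)+E[(\pi^{-1}-1)\{(m-b^{\mathrm T}g)^2+\sigma^2\}].\tag{1}$$
For $0\le\theta\le1$, let $\mathcal P_\theta$ be the set of conditional laws of $Y$ given $X$ such that
$$E\{(m-b^{\mathrm T}g)^2/\pi\}<\infty\ \text{ for some } b,\qquad E(\sigma^2/\pi^\theta)<\infty.\tag{2}$$
The class $\mathcal P_1$ contains exactly the laws for which (1) is finite for some $b$. It is therefore the natural domain of intrinsic efficiency. The class $\mathcal P_0$ allows the same misspecification of $m$ together with any errors of finite variance.

### 2·3. *Existing estimators*

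We use the estimators of Tan (2010) with $g$ as the vector of calibration functions, an option given in his §4·1. Let $\hat\pi$ be the maximum likelihood fit of a logistic model with regressors $f(X)$, and put
$$\hat\xi=\begin{pmatrix}(R/\hat\pi-1)g\\ (R-\hat\pi)f\end{pmatrix},\qquad \hat\zeta=\begin{pmatrix}Rg/\hat\pi\\ (R-\hat\pi)f\end{pmatrix}.$$
The doubly robust regression estimator is
$$\tilde\mu_{\rm REG}=\tilde E(RY/\hat\pi)-\tilde E(\hat\xi)^{\mathrm T}\{\tilde E(\hat\xi\hat\zeta^{\mathrm T})\}^{-1}\tilde E(\hat\xi RY/\hat\pi).$$

For the likelihood estimator, let
$$\omega(X;\lambda)=\hat\pi+(1-\hat\pi)\lambda_1^{\mathrm T}g+\hat\pi(1-\hat\pi)\lambda_2^{\mathrm T}f.$$
The first step maximizes $\tilde E\log(1+\lambda^{\mathrm T}\hat\xi)$ and gives $\hat\lambda$. The second keeps $\lambda_2=\hat\lambda_2$ and finds $\lambda_1=\tilde\lambda_1$ such that $\omega>0$ at all complete cases and
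$$\tilde E(Rg/\omega)=\tilde E(g).\tag{3}$$
Then $\tilde\mu_{\rm LIK2}=\tilde E(RY/\omega)$. The second step has a unique solution if every $b\ne0$ with $b^{\mathrm T}g\ge0$ at all complete cases satisfies $\tilde E(b^{\mathrm T}g)>0$ (Tan, 2010, §3·3).

In the versions for known propensity score, $\hat\pi$ is replaced by $\pi$ and the terms involving $f$ are omitted. Whenever an estimator is undefined, we replace it by the complete-case mean, or by zero if there are no complete cases.

### 2·4. *Criteria*

We compare estimators by the following properties.

(a) *Monotonicity:* for fixed $(X_i,R_i)_{i\le n}$, the estimate is a nondecreasing function of each observed $Y_i$.

(b) *Exponent $r$ on $\mathcal P_\theta$:* $\hat\mu-\mu=O_p(n^{-r})$ under each fixed law in $\mathcal P_\theta$. The *optimal exponent* for a class of estimators is the supremum of the exponents attained by its members.

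(c) *Intrinsic efficiency, for known $\pi$:* $\hat\mu=\hat\mu(b^*)+o_p(n^{-1/2})$, where $b^*$ minimizes (1).

A weighted sum of the observed outcomes, with weights depending only on $(X_i,R_i)_{i\le n}$, is sample-bounded for all outcome vectors if and only if the weights are nonnegative and sum to one. Every such estimator is monotone, including $\tilde\mu_{\rm LIK2}$.

Sample boundedness can also be obtained by truncating an estimator to the range of the observed outcomes. If $Y$ is not constant, this range contains a fixed neighbourhood of $\mu$ with probability tending to one, because $\pi>0$. If $Y$ is constant, truncation returns $\mu$. Hence truncation preserves (b) and (c), although it does not confer (a).

## 3. OPTIMAL EXPONENTS

### 3·1. *A logistic design*

Fix integers $p\ge1$ and $0\le d\le p$, and a real number $a>2d$. Consider the design
$$P(X>x)=x^{-a}\ \ (x\ge1),\qquad \pi(x)=\operatorname{expit}(\gamma_0+\gamma_1x),\qquad g(x)=(x^d,x^{d-1},\ldots,x^{d-p})^{\mathrm T},\tag{4}$$
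where $\gamma_1<0$. The case $d=p$ is polynomial regression on $X$. In the case $d=0$ all the regressors are bounded.

We associate with (4) a quadrature rule for the measure $v^{a-d-1}\,dv$ on $(0,1)$. If $p=2k-1$, take the Gauss rule with $k$ interior nodes. If $p=2k$, take the Radau rule with $k$ interior nodes and one node at 1. Either rule has positive coefficients and is exact for polynomials of degree at most $p$ (Gautschi, 2004). Let $q\in(0,1)$ be its smallest node. For example,
$$q=\frac{a-d}{a-d+1}\quad(p=1),\qquad q=\frac{a-d}{a-d+2}\quad(p=2).$$

### 3·2. *The cost of monotonicity*

**THEOREM 1.** *Suppose that the design is (4) and is known, and let $0\le\theta\le1$.*

(i) *The optimal exponent on $\mathcal P_\theta$ among all estimators is $1/(4-2\theta)$. It is the same among sample-bounded estimators.*

(ii) *The optimal exponent on $\mathcal P_\theta$ among monotone estimators is*
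$$\frac{q}{2+2\max(q-\theta,0)},\tag{5}$$
*which is strictly smaller. It is the same among weighted averages whose weights are nonnegative and do not depend on the outcomes.*

*Both lower bounds hold even if $Y$ given $X$ is known to be normal with variance $\pi^\theta(X)$.*

All proofs are in the Appendix. The lower bounds do not rely on laws that change with $n$: for each estimator and each exponent above the stated value, there is one fixed law under which that exponent fails.

Table 1 gives some values. When $a=1$ and $d=0$, the working model is a polynomial in the uniform variable $1/X$, and $q$ is of order $p^{-2}$. The monotone exponent then tends to zero as the degree increases, whereas the unrestricted exponent does not change.

Table 1. *Optimal exponents in design (4)*

| Estimators | Regressors | $a$ | $q$ | On $\mathcal P_1$ | On $\mathcal P_0$ |
|---|---|---|---|---|---|
| All | Any in (4) | $>2d$ | | $1/2$ | $1/4$ |
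| Monotone | $1,x$ | 3 | $2/3$ | $1/3$ | $1/5$ |
| Monotone | $1,x,x^2$ | 5 | $3/5$ | $3/10$ | $3/16$ |
| Monotone | $1,x^{-1}$ | 1 | $1/2$ | $1/4$ | $1/6$ |
| Monotone | $1,x^{-1},x^{-2}$ | 1 | $1/3$ | $1/6$ | $1/8$ |
| Monotone | $1,x^{-1},x^{-2},x^{-3}$ | 1 | $(3-\surd3)/6$ | 0·106 | 0·087 |

The role of quadrature can be described informally for $\theta=1$. Let $L=|\gamma_1|^{-1}\log n$. Complete cases extend only to about $x=L$. Suppose that inverse weighting is used up to $sL$, and that the whole population beyond $sL$ is represented by complete cases in $(sL,L)$. The resulting error is about $n^{-s/2}$, provided that the representation is exact for $g$.

With signed weights this is possible for every $s<1$. With nonnegative weights, the substitution $v=sL/x$ turns the representation into a positive quadrature rule with all nodes above $s$. The smallest node of such a rule cannot exceed $q$. This extremal property goes back to Chebyshev and Markov; see Karlin & Studden (1966).

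### 3·3. *Likelihood and regression estimators*

The estimators constructed for Theorem 1 use knowledge of the design. On $\mathcal P_1$, the two estimators in §2·3 reach the respective optimal exponents without such knowledge and without tuning.

**THEOREM 2.** *Suppose that the design is (4), and that $\pi$ is fitted by logistic maximum likelihood with $f(x)=(1,x)^{\mathrm T}$. Under every law in $\mathcal P_1$,*

(i) *$\tilde\mu_{\rm REG}-\mu=O_p(n^{-r})$ for all $r<1/2$, and the same holds after truncation to the sample range;*

(ii) *$\tilde\mu_{\rm LIK2}$ is well defined with probability tending to one, and $\tilde\mu_{\rm LIK2}-\mu=O_p(n^{-r})$ for all $r<q/2$.*

Theorem 1 shows that neither threshold can be raised. The main difficulty in (ii) is that $\omega$ may nearly vanish at a few complete cases, giving them very large weights. We control these weights through the positivity of $\omega$ at neighbouring complete cases.

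## 4. EXTENSIONS AND COMPARISONS

### 4·1. *Weights with finite variance*

Design (4) has $E(1/\pi)=\infty$. The next result shows that the conflict does not require this, and that it can arise where intrinsic efficiency is exactly attainable.

**THEOREM 3.** *For every $\epsilon>0$ there is a design with $g=(1,g_1)^{\mathrm T}$, $E(g_1^2)<\infty$ and $E(1/\pi)<\infty$ such that, with $\pi$ known,*

(i) *$\tilde\mu_{\rm REG}$ and its truncation are intrinsically efficient under every law in $\mathcal P_1$;*

(ii) *every monotone estimator fails to satisfy $\hat\mu-\mu=O_p(n^{-1/4-\epsilon})$ under some law in $\mathcal P_1$ with standard normal errors.*

*Conversely, whenever $E(1/\pi)<\infty$ and $E(Y^2)<\infty$, the monotone estimator $\tilde E(RY/\pi)/\tilde E(R/\pi)$ has error $o_p(n^{-1/4})$.*

### 4·2. *Other calibration functions*

Tan's default calibration vector is $(1,\hat m)^{\mathrm T}$. If $g$ has two components and the fitted slope is nonzero, this vector spans the same space as $g$. For a least-squares fit with normal errors, the slope is almost surely nonzero whenever it is defined. The lower bounds of Theorem 3, and of Theorem 1 with $p=1$, therefore apply to that default estimator too. For $p\ge2$ its weights depend on the outcomes, and we make no claim that it is monotone.

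### 4·3. *Causal inference*

The lower bounds also hold for an average treatment effect. Take $R$ as the treatment indicator and $Y$ as the treated outcome, and let the control outcome be zero. Any estimator that is nondecreasing in the treated outcomes is then a monotone estimator of $\mu$.

### 4·4. *Scope*

All our designs have $E(|g|^2/\pi)=\infty$, so there is no conflict with the expansions of Tan (2010) under finite second moments. We assume a correct propensity score model throughout and do not revisit double robustness. The theorems determine exponents only; logarithmic factors are left open and may matter at moderate sample sizes.

## APPENDIX

### *Technical details*

Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

***A general lower bound.*** Define
$$\|\varphi\|=\inf_b\big[\,|b|+\{E(\varphi-b^{\mathrm T}g)^2/\pi\}^{1/2}\big],$$
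where the expectation is of the whole ratio. This norm dominates a multiple of the $L_2$ norm, and the first condition in (2) says that $\|m\|<\infty$. Write $\varphi^+=\max(\varphi,0)$. The following proof uses a standard superposition device to obtain a fixed law (Györfi et al., 2002, Ch. 3).

**LEMMA A1.** *Fix a design and a function $\sigma>0$. Suppose that, along a sequence of sample sizes,*
$$\|\varphi_n\|\to0,\qquad E(\varphi_n)>0,\qquad nE[\pi\min\{1,(\varphi_n^+/\sigma)^2\}]\to0.$$
*For every monotone estimator there is an $m$ with $\|m\|<\infty$ such that, when $Y\mid X\sim N(m,\sigma^2)$,*
$$\limsup P\{|\hat\mu-\mu|\ge E(\varphi_n)/2\}\ge1/2.$$
*If all $\varphi_n\ge0$, this holds for every estimator.*

*Proof.* Let $P_m$ be the law of the data, and let $A=\{\hat\mu\le E(m)+E(\varphi_n)/2\}$. For one unit, the squared Hellinger distance between the laws under $m$ and $m+\varphi_n^+$ is
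$$2E\big(\pi[1-\exp\{-(\varphi_n^+)^2/(8\sigma^2)\}]\big)=o(1/n).$$
The total variation distance for the whole sample is thus $o(1)$, uniformly in $m$. Coupling the errors and using monotonicity gives
$$P_{m+\varphi_n}(A)\ge P_{m+\varphi_n^+}(A)\ge P_m(A)-o(1).$$
The first inequality is an identity if $\varphi_n\ge0$. Hence the probabilities of an error of at least $E(\varphi_n)/2$ under $m$ and under $m+\varphi_n$ sum to at least $1-o(1)$.

Choose a subsequence with $\sum_k\|\varphi_{n_k}\|<\infty$. Let $m_\tau=\sum_k\tau_k\varphi_{n_k}$, where the $\tau_k$ are independent and uniform on $\{0,1\}$. Then $\|m_\tau\|<\infty$ for every $\tau$. Conditioning on all coordinates except $\tau_k$ shows that the error probability at $n_k$, averaged over $\tau$, is at least $1/2-o(1)$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some $\tau$. □

***Lower bounds in Theorem 1.*** With $L=|\gamma_1|^{-1}\log n$, we have
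$$cn^{-x/L}\le\pi(x)\le Cn^{-x/L}\qquad(x\ge1).$$
Let $r$ exceed (5). By continuity, we can choose $0<s<2r$ and $q'\in(q,1)$ such that $t=s/q'$ satisfies
$$t>1\quad\text{or}\quad 2r+t(1-\theta)>1.\tag{A1}$$

Let $Q(v)$ be the product of $(v-v_j)^2$ over the interior nodes other than $q$, multiplied by $1-v$ if $p$ is even. The polynomial $H(v)=(q'-v)Q(v)$ has degree $p$ and is nonpositive on $[q',1]$. It is positive at $q$ and vanishes at the other nodes, so $\int_0^1H(v)v^{a-d-1}dv>0$. Set
$$u_n(x)=(x/L)^dH(sL/x),\qquad \varphi_n(x)=n^{-r}u_n(x)1\{x>sL\}.$$
The function $u_n$ is a linear combination of $g$ with coefficients $O(L^p)$. Approximating $\varphi_n$ by $n^{-r}u_n$ gives
$$\|\varphi_n\|\le CL^pn^{-r+s/2}\to0.$$
A change of variable gives
$$E(\varphi_n)=n^{-r}L^{-a}\,as^{d-a}\int_0^1H(v)v^{a-d-1}dv=cn^{-r}L^{-a}.$$
Finally, $\varphi_n^+$ vanishes for $x\le tL$. With $\sigma^2=\pi^\theta$, condition (A1) yields
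$$nE[\pi\min\{1,(\varphi_n^+/\sigma)^2\}]\le C\min\{n^{1-t},\,L^{2p}n^{1-2r-t(1-\theta)}\}\to0.$$
Lemma A1 excludes every exponent above $r$. Letting $r$ decrease to (5) proves the bound for monotone estimators.

For unrestricted estimators take $H=1$ and $t=s$, so that $\varphi_n\ge0$. Condition (A1) can then be met with $s<2r$ whenever $r>1/(4-2\theta)$, and the same calculation applies. □

***Preliminaries for design (4).*** The logistic loglikelihood is concave and its score has finite variance. The Hessian for one unit is uniformly bounded near the true parameter, because $\gamma_1<0$, and has nonsingular mean. Hence $\hat\gamma-\gamma=O_p(n^{-1/2})$ and
$$\sup_{1\le x\le3L}|\hat\pi(x)/\pi(x)-1|=O_p(Ln^{-1/2}).\tag{A2}$$

For $0<s<1$, let $\mathcal T=\{R=1,\,X>sL\}$. The following hold with high probability.

(F1) All complete cases have $X\le2L$. Also, $\tilde E(1_{\mathcal T})\le n^{-s}$ and $1-\hat\pi\ge c$.

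(F2) Every interval whose expected number of complete cases is at least $L^2$ contains at least half that expected number.

(F3) For all $\lambda$, $\tilde E\{(\lambda^{\mathrm T}\hat\xi)^2;X\le2\}\ge c|\lambda|^2$.

Statement (F1) follows from Markov's inequality and consistency of $\hat\gamma$. For (F2), partition the line into cells of equal expected count between $L^2/20$ and $L^2/10$. By the Chernoff and union bounds, each cell contains at least 90% of its expected count. The cells inside a given interval account for at least 80% of that interval's expected count. Statement (F3) follows from the law of large numbers, since the components of $g/\pi$ and $f$ are linearly independent on $[1,2]$.

**LEMMA A2.** *In design (4), let $0<s<t<1$. There are weights $w$, depending only on $(X_i,R_i)_{i\le n}$, such that with high probability*
$$\tilde E(Rwg)=\tilde E(g),\tag{A3}$$
*with $w=1/\hat\pi$ for $X\le sL$, $|w|\le CL/\pi$ for $sL<X\le tL$, and $w=0$ for $X>tL$. If $s<qt$, they can be chosen so that in addition $w\ge0$ and*
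$$\tilde E(w|b^{\mathrm T}g|;\mathcal T)\ge L^{-C}|b|\quad\text{for all } b.\tag{A4}$$

*Proof.* Put $G=\int_s^\infty g(y)ay^{-a-1}dy$. The values of $g$ at any $p+1$ distinct positive points form a basis. We can therefore write
$$G=\sum_jA_j^0g(y_j)$$
with finitely many distinct $y_j\in(s,t)$ whose vectors $g(y_j)$ span $\mathbb R^{p+1}$.

If $s<qt$, all the $A_j^0$ can be taken positive. To see this, let $b\neq0$ satisfy $b^{\mathrm T}g\ge0$ on $(s,t)$. Write $b^{\mathrm T}g(y)=y^dH(s/y)$, so that $H$ has degree at most $p$ and $H\ge0$ on $[s/t,1]$. All quadrature nodes lie in $(s/t,1]$, whence
$$b^{\mathrm T}G=as^{d-a}\int_0^1H(v)v^{a-d-1}dv\ge0.$$
Equality would force a double zero of $H$ at each interior node, and a zero at 1 if $p$ is even. That gives $p+1$ zeros, which is impossible. Thus $G$ is interior to the convex cone generated by $\{g(y):s<y<t\}$. It remains in that cone after subtracting small positive multiples of $p+1$ independent generators, which gives the required representation.

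For large $n$, the intervals $I_j=[y_jL,y_jL+1]$ are disjoint subsets of $(sL,tL]$. By (F2), $I_j$ contains $n_j\ge cn\pi(y_jL)L^{-a-1}$ complete cases. The average $G_j$ of $g(X/L)$ over these cases tends to $g(y_j)$. By (A2) and Chebyshev's inequality,
$$\tilde E\{g(X/L)\}-\tilde E\{Rg(X/L)/\hat\pi;X\le sL\}=L^{-a}G+O_p(L^Cn^{-(1-s)/2}).$$
The left side therefore equals $L^{-a}\sum_jA_jG_j$ with $A_j=A_j^0+o_p(1)$, on taking the solution nearest to $(A_j^0)$.

Give weight $nL^{-a}A_j/n_j$ to each complete case in $I_j$, and weight zero to the other cases beyond $sL$. Since $g(X/L)$ is an invertible rescaling of $g(X)$, (A3) holds, as do the stated bounds on $w$.

If all $A_j^0>0$, then $w\ge0$ with high probability. Write $b^{\mathrm T}g(x)=\bar b^{\mathrm T}g(x/L)$, so that $|\bar b|\ge L^{-p}|b|$. The left side of (A4) is at least $L^{-a}\sum_jA_j|\bar b^{\mathrm T}G_j|\ge cL^{-a}|\bar b|$. □

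***Upper bounds in Theorem 1.*** Use $\hat\mu=\tilde E(RwY)$ when the construction in Lemma A2 succeeds, and the convention of §2·3 otherwise. Take $b$ as in (2) and put $\Delta=m-b^{\mathrm T}g$. By (A3),
$$\begin{aligned}\hat\mu-\mu={}&(\tilde E-E)(b^{\mathrm T}g)+\{\tilde E(R\Delta/\hat\pi;X\le sL)-E(\Delta;X\le sL)\}\\&+\{\tilde E(w\Delta;\mathcal T)-E(\Delta;X>sL)\}+\tilde E\{Rw(Y-m)\}.\end{aligned}$$
The first two terms are $O_p(Ln^{-1/2})$ by (2) and (A2). The third is $O_p(Ln^{-s/2})$, because $|w|\le CL/\pi$ and
$$E(|\Delta|;X>sL)\le\{E(\Delta^2/\pi)\,E(\pi;X>sL)\}^{1/2}\le Cn^{-s/2}.$$
Given $(X_i,R_i)_{i\le n}$, the fourth term has mean zero and variance at most
$$CL^2n^{-1}\tilde E(R\sigma^2/\pi^2;X\le tL)=O_p(L^2n^{-1+t(1-\theta)}).$$
Every exponent below $\min\{s,\,1-t(1-\theta)\}/2$ is therefore attained.

The supremum of this quantity over $0<s<t<1$ is $1/(4-2\theta)$, and truncation gives sample boundedness. Its supremum over $0<s<qt$ and $t<1$ is (5), and in this case the weights are nonnegative. □

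***Remainder of the regression estimator.*** Let $B=\tilde E(\hat\xi\hat\xi^{\mathrm T})$. For a variable $V$, define
$$|V|_\xi=|B^{-1/2}\tilde E(\hat\xi V)|=\sup_{\lambda\ne0}\frac{\tilde E(V\lambda^{\mathrm T}\hat\xi)}{[\tilde E\{(\lambda^{\mathrm T}\hat\xi)^2\}]^{1/2}}\le\{\tilde E(V^2)\}^{1/2}.$$
For fixed $b$, put $\hat e=R(Y-b^{\mathrm T}g)/\hat\pi$. Substituting $RY/\hat\pi=\hat e+(b^{\mathrm T},0)\hat\zeta$ into the definition gives
$$\tilde\mu_{\rm REG}=\tilde E(b^{\mathrm T}g+\hat e)-\tilde E(\hat\xi)^{\mathrm T}\{\tilde E(\hat\xi\hat\zeta^{\mathrm T})\}^{-1}\tilde E(\hat\xi\hat e).$$

In design (4), $B^{-1}=O_p(1)$ by (F3). For each component $V$ of $g$ and each fixed $K$,
$$|V|_\xi\le|B^{-1/2}\tilde E(\hat\xi V;X\le K)|+\{\tilde E(V^2;X>K)\}^{1/2}.$$
The first term is $o_p(1)$, because the limit of $\hat\xi$ has mean zero given $X$. The limit of the second is arbitrarily small for large $K$. Thus $|V|_\xi=o_p(1)$. Since $\hat\zeta-\hat\xi=(g^{\mathrm T},0)^{\mathrm T}$, we obtain $\tilde E(\hat\xi\hat\zeta^{\mathrm T})=B^{1/2}\{I+o_p(1)\}B^{1/2}$, and hence
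$$|\tilde\mu_{\rm REG}-\tilde E(b^{\mathrm T}g+\hat e)|\le\{1+o_p(1)\}\,|1|_\xi\,|\hat e|_\xi.\tag{A5}$$

***Proof of Theorem 2(i).*** Take $b$ as in (2). By (A2) and (F1),
$$\tilde E(\hat e^2)=O_p(1),\qquad \tilde E(b^{\mathrm T}g+\hat e)-\mu=O_p(Ln^{-1/2}).\tag{A6}$$
Fix $0<s<t<1$ and take $w$ from Lemma A2. For any $\lambda$, write $z=\lambda^{\mathrm T}\hat\xi$ and $u=\lambda_1^{\mathrm T}g$. The logistic score equation and (A3) give
$$\tilde E(z)=\tilde E\{(1-\hat\pi w)u/\hat\pi;\mathcal T\},\qquad \frac{u}{\hat\pi}=\frac{z}{1-\hat\pi}-\lambda_2^{\mathrm T}f\ \text{ on }\mathcal T.\tag{A7}$$
On $\mathcal T$, both $|1-\hat\pi w|$ and $|f|$ are at most $CL$. By the Cauchy–Schwarz inequality, (F1) and (F3), we have $|1|_\xi\le CL^2n^{-s/2}$ with high probability. Apply (A5) and (A6), with $s$ arbitrarily close to 1. □

***Proof of Theorem 2(ii).*** Fix $0<s<q$, choose $t<1$ with $s<qt$, and take the nonnegative weights $w$ of Lemma A2. They satisfy $\tilde E(Rw)=1$. The inequalities below hold with high probability.

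*Step 1: the first maximization.* Let $|\lambda|=Ln^{-s/2}$, and suppose that $1+z>0$ for every unit. By (A7),
$$\begin{aligned}\tilde E\log(1+z)={}&\tilde E\{\log(1+z)+u-(1-\hat\pi)\lambda_2^{\mathrm T}f-wu;\mathcal T\}\\&-\tilde E\{z-\log(1+z);\mathcal T^c\}.\end{aligned}$$
On $\mathcal T$, the quantities $u$ and $\lambda_2^{\mathrm T}f$ are uniformly $o(1)$ and $\hat\pi\ge cn^{-2}$, so $\log(1+z)\le CL$. Also, $z>-1$ implies $-u\le C\hat\pi\le Cn^{-s}$ there. The first average is therefore at most $CLn^{-s}$.

The terms in the second average are nonnegative, and are at least $z^2/4$ when $X\le2$. By (F3), that average is at least $cL^2n^{-s}$.

Thus the objective, extended by $-\infty$ outside its domain, is negative on the sphere $|\lambda|=Ln^{-s/2}$. It is zero at the origin, upper semicontinuous and strictly concave. Hence $\hat\lambda$ exists, is unique, and satisfies $|\hat\lambda|\le Ln^{-s/2}$.

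*Step 2: the calibration coefficient.* By (A3) and (A4), the existence condition in §2·3 holds. From now on write
$$\omega=\hat\pi(1+\kappa+y),\qquad \kappa=(1-\hat\pi)\hat\lambda_2^{\mathrm T}f,\qquad y=(1-\hat\pi)u/\hat\pi,\qquad u=\tilde\lambda_1^{\mathrm T}g.$$
Step 1 gives $|\kappa|\le CL^2n^{-s/2}$ on $[1,3L]$. Subtracting (A3) from (3) yields
$$\tilde E(wu;\mathcal T)=\tilde E(u/\omega;\mathcal T)+\tilde E\{Ru(1/\omega-1/\hat\pi);X\le sL\}.$$
At every complete case, $u/\omega\le1/(1-\hat\pi)\le C$, and
$$u\Big(\frac1\omega-\frac1{\hat\pi}\Big)=-\frac{y(\kappa+y)}{(1-\hat\pi)(1+\kappa+y)}\le C\kappa^2.$$
The last bound holds because the middle expression is positive only when $y$ lies between $0$ and $-\kappa$. It follows that $\tilde E(wu;\mathcal T)\le CL^4n^{-s}$.

Positivity of $\omega$ gives $u\ge-Cn^{-s}$ on $\mathcal T$, so also $\tilde E(w|u|;\mathcal T)\le CL^4n^{-s}$. By (A4), $|\tilde\lambda_1|\le L^Cn^{-s}$. We may therefore fix $\Lambda=L^{C_1}n^{-s}$, with $C_1$ large, such that
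$$\kappa^2\le\Lambda,\qquad |u|+|u'|+|u''|\le\Lambda\qquad\text{on }[1,3L].$$

*Step 3: the largest weights.* We show that every complete case $x$ with $\hat\pi(x)<4\Lambda$ satisfies
$$\hat\pi^2(x)/\omega(x)\le L^C\Lambda.\tag{A8}$$
The argument is a discrete form of Glaeser's inequality for the derivative of a nonnegative function.

Equation (3) gives $\sum_iR_i/\omega(X_i)=n$. Thus $1/n\le\omega(x)\le9\Lambda$, and
$$h=\{\omega(x)/\Lambda\}^{1/2}\in[(n\Lambda)^{-1/2},\,3].$$
Since $sL/2\le x\le2L$, the interval $[x-2h,x+2h]$ lies in $[1,3L]$. On this interval, $\hat\pi$ and its first two derivatives are at most $C\Lambda$ in absolute value, while $\kappa$ and its first two derivatives are bounded. Hence $|\omega''|\le C\Lambda$ there. Each subinterval of length $h$ has an expected number of complete cases of at least
$$N=cn\hat\pi(x)hL^{-a-1}.$$

If $N<L^2$, the lower bound on $h$ gives $n\hat\pi^2(x)\le CL^{2a+6}\Lambda$. Then (A8) follows from $\omega(x)\ge1/n$.

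If $N\ge L^2$, then (F2) provides complete cases in both $[x-2h,x-h]$ and $[x+h,x+2h]$. At these points $\omega>0$, so Taylor's formula gives
$$h|\omega'(x)|\le\omega(x)+C\Lambda h^2\le C\omega(x).$$
Consequently $\omega\le C\omega(x)$ on $[x,x+h]$. That interval contains at least $N/2$ complete cases, so $n\ge cN/\omega(x)$. Substituting for $N$ and $h$ gives $\hat\pi^2(x)/\omega(x)\le CL^{2a+2}\Lambda$, which proves (A8).

*Step 4: the error.* Put $A=\hat\pi/\omega$, and note that $\tilde E(R/\hat\pi)=O_p(1)$. At complete cases with $\hat\pi\ge4\Lambda$ we have $|y|\le\Lambda/\hat\pi\le1/4$, and hence
$$(A-1)^2\le C(\kappa^2+y^2)\le C\Lambda/\hat\pi.$$
At the other complete cases, (A8) gives
$$(A-1)^2\le1+A^2\le4\Lambda/\hat\pi+L^C\Lambda/\omega.$$
Since $\tilde E(R/\omega)=1$, we obtain $\tilde E\{R(A-1)^2\}=O_p(L^Cn^{-s})$. By (3),
$$\tilde\mu_{\rm LIK2}=\tilde E(b^{\mathrm T}g+\hat e)+\tilde E\{(A-1)\hat e\}.$$
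The Cauchy–Schwarz inequality and (A6) give $\tilde\mu_{\rm LIK2}-\mu=O_p(L^Cn^{-s/2})$. As $s<q$ was arbitrary, the proof is complete. □

***The design in Theorem 3.*** Choose $\rho\in(1,2)$, $r$ and $\delta\in(0,1)$ such that
$$1/(2\rho)<r<1/4+\epsilon,\qquad \delta(\rho-1)+\rho/4<1/2.$$
Take disjoint blocks of integers $[j_k,J_k]$, with $20\le j_k<J_k=\lfloor\rho j_k\rfloor$ and $j_{k+1}/J_k\to\infty$. Put $J_0=0$ and
$$M_j=\begin{cases}2^{-j_k/2},&J_{k-1}<j\le j_k,\\ 2^{-j_k/2+\delta(j-j_k)},&j_k<j\le J_k,\end{cases}\qquad D_j=M_j-M_{j+1}.$$
Then $D_j$ is zero outside the blocks, negative for $j_k\le j<J_k$, and positive at $j=J_k$. Moreover, $|D_j|\le M_j\le2^{-(1/4+\eta)j}$ for some $\eta>0$.

For $j$ in a block, let
$$P(X=j)=j^{-2}2^{-j/2},\qquad \pi(j)=j^22^{-j/2},\qquad g_1(j)=D_j/P(X=j).$$
Place the remaining probability at $X=0$, with $\pi(0)=1/2$ and $g_1(0)=0$. Direct summation shows that $E(1/\pi)$ and $E(g_1^2)$ are finite, and that $P(R=1,X=j)=2^{-j}$ within the blocks. For all $j\ge1$,
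$$E(g_1;X\ge j)=M_j,\qquad S_j:=E(g_1^2/\pi;X<j)=\sum_{i<j}2^iD_i^2.$$
The first term of each block equals $(2^\delta-1)^2$, so $S_j\to\infty$.

If $J_{k-1}<j\le j_k$, then $2^jM_j^2\le1$. If $j_k<j\le J_k$, then $M_j\le C|D_{j-1}|$. Together with $|D_j|\le M_j$, these facts give
$$2^jM_j^2\le C(1+S_j),\qquad 1+S_{j+1}\le C(1+S_j).\tag{A9}$$

***Proof of Theorem 3(i).*** Here $\hat\xi=(U_0,U_1)^{\mathrm T}$, with $U_0=R/\pi-1$ and $U_1=U_0g_1$. The matrix $E(\hat\xi\hat\xi^{\mathrm T};X\le j_1)$ is positive definite. Thus $B^{-1}=O_p(1)$, and the proof of (A5) applies unchanged.

We have $E(U_0^2)<\infty$ and $E(U_1^2)=\infty$. Under a law in $\mathcal P_1$, exactly one slope makes (1) finite, and the intercept is free. Put $e=R(Y-b^{*\mathrm T}g)/\pi$. Optimality of the intercept and $E(U_0\mid X)=0$ give $E(eU_0)=0$.

For any square-integrable $V$ and any $K$,
$$\frac{|\tilde E(U_1V)|}{\{\tilde E(U_1^2)\}^{1/2}}\le\frac{K\tilde E|V|}{\{\tilde E(U_1^2)\}^{1/2}}+\{\tilde E(V^2;|U_1|>K)\}^{1/2}.$$
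Since $\tilde E(U_1^2)\to\infty$, the left side is $o_p(1)$. Taking $V=U_0$ shows that $U_0$ and $U_1$, after normalization, are asymptotically orthogonal in the sample. Taking $V=e$ then gives $|e|_\xi=o_p(1)$. By (A5), it remains to prove that $|1|_\xi=O_p(n^{-1/2})$.

Let $Z=Rg_1/\pi=U_1+g_1$. As $U_0$ and $g_1$ have finite variance, it suffices to show that
$$n\{\tilde E(Z)-E(Z)\}^2/\tilde E(Z^2)=O_p(1).\tag{A10}$$
Fix an integer $K\ge1$ and let $j=\lfloor\log_2n\rfloor+K$. Except with probability $2^{2-K}$, no complete case has $X\ge j$. By Chebyshev's inequality, outside a further event of probability $K^{-2}$,
$$|\tilde E(Z)-E(Z)|\le M_j+K(S_j/n)^{1/2}.$$

At a level $i<j-2K$ within the blocks, the number of complete cases is below half its mean with probability at most $2^{i+2}/n$. These probabilities sum to at most $2^{2-K}$. Outside the corresponding events, $\tilde E(Z^2)\ge S_{j-2K}/2$.

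By (A9), the ratio in (A10) is then bounded for large $n$ by a constant depending on $K$. The exceptional probability tends to zero as $K\to\infty$, which proves (A10). □

***Proof of Theorem 3(ii) and the converse.*** For $n=\lfloor2^{J_k}/k\rfloor$, let
$$\varphi_n=n^{-r}2^{j_k/2}g_11\{X\ge j_k\}.$$
Then $E(\varphi_n)=n^{-r}$, and
$$\|\varphi_n\|\le n^{-r}2^{j_k/2}(1+S_{j_k}^{1/2})\to0.$$
The limit holds because $\log_2n\sim\rho j_k$, $r\rho>1/2$, and $S_{j_k}\le C2^{J_{k-1}}$ with $J_{k-1}=o(j_k)$.

The function $\varphi_n^+$ is supported on $\{X\ge J_k\}$, and $nP(R=1,X\ge J_k)\le2/k$. Lemma A1 with $\sigma=1$ now proves (ii). The resulting law belongs to $\mathcal P_1$ because $E(1/\pi)<\infty$.

For the converse, Hölder's inequality gives
$$E|R(Y-\mu)/\pi|^{4/3}\le\{\operatorname{var}(Y)\}^{2/3}\{E(1/\pi)\}^{1/3}<\infty.$$
By the Marcinkiewicz–Zygmund strong law, the average of independent copies of a centred variable with a finite moment of order $4/3$ is $o(n^{-1/4})$ almost surely. Dividing $\tilde E\{R(Y-\mu)/\pi\}$ by $\tilde E(R/\pi)$, which tends to one, completes the proof. □
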